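# Discrete Instruments Escape the Curse of Dimensionality in Multiple Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast sharp bounds on treatment effects contract as the number $K$ of instrument values grows, in threshold crossing models with $J\ge2$ dimensions of unobserved heterogeneity. The marginal treatment response functions are only assumed bounded, the density of the unobservables lies between known envelopes, and the instrument values are drawn at random. Comparing a policy with the nearest instrument value suggests a width of $K^{-1/J}$. We prove that the exponent does not depend on $J$. In multinomial, sequential and multi-stage choice models with a smooth true outcome regression, the bounds on interior policy effects have width at most $K^{-1+o(1)}$ if the selection model is parametric, and $K^{-1/2+o(1)}$ if it is nonparametric. Neither exponent can be improved. In tree models with full support, the same upper bounds hold for average treatment effects.

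## 1 Introduction

With a binary treatment, the standard instrumental variable model lets one unobservable cross one threshold (Imbens and Angrist, 1994; Heckman and Vytlacil, 2005). An instrument with $K$ well spread values then determines policy effects to within about $1/K$. With multiple treatments, selection depends on $J\ge 2$ unobservables, and the point identification results of Lee and Salanié (2018) call for $J$-dimensional continuous variation.

Kamat, Norris and Pecenco (2023, KNP hereafter) show how to compute sharp bounds in these models when the variation is discrete. Building on Mogstad, Santos and Torgovitsky (2018), they allow nonparametric marginal treatment response functions (MTRs). They do, however, require the selection model to be identified up to a finite-dimensional parameter. Their work raises two questions. How much discrete variation makes such bounds informative? And how much of the information is owed to the parametrization?

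There is reason for pessimism. Among $K$ points in $J$ dimensions, the nearest one to a typical policy is at distance about $K^{-1/J}$. Without a parametrization, one does not even know where the points lie in the space of thresholds.

In this paper, we show that the exponent is nevertheless free of $J$. For instrument values drawn from a population, as examiners or sites are, the widths are as follows.

| Density of the unobservables | Width of the sharp bounds |
|---|---|
| Known or parametric | $K^{-1+o(1)}$ |
| Nonparametric, between known envelopes | $K^{-1/2+o(1)}$ |
| Unrestricted | can be $K^{-1/J-o(1)}$ or more |

The first two rows are upper bounds with matching worst-case lower bounds (Theorems 1 and 2). Dropping the parametrization therefore squares the number of instrument values needed for a given precision, whatever the number of treatments. The true outcome regression is taken to be smooth, but no smoothness is imposed on the models over which the bounds are computed.

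The argument has two steps. First, we express the disagreement between the truth and a rival model in the rival's own thresholds. Threshold crossing forces this function to have bounded mixed derivatives. Second, we prove that such a function is uniformly small if it is small at $K$ random points. The failure probability is low enough to cover all rival systems of thresholds at once.

Our results complement work that characterizes or computes bounds for a fixed instrument (KNP; Tebaldi, Torgovitsky and Yang, 2023; Ura and Zhang, 2024; Tan, Blanchet and Syrgkanis, 2026). We know of no earlier contraction rate for these identified sets when $J\ge2$. Our results also contrast with those of Heckman and Vytlacil (2001) and Bai et al. (2024), who find that monotonicity restrictions do not tighten bounds on average effects. In a sequential model with $J\ge3$, threshold crossing with a bounded density improves on the bounds of Manski (1990) by a power of $K$.

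Several of our tools come from approximation theory. That mixed smoothness gives dimension-free exponents on specially designed grids goes back to Smolyak (1963); see Dũng, Temlyakov and Ullrich (2018). Related entropy and mean-square results are in Blei, Gao and Li (2007) and Fang, Guntuboyina and Sen (2021). Our use of matrix concentration follows Cohen, Davenport and Leviatan (2013) and Krieg and Ullrich (2021). The usual passage from mean-square to uniform error (e.g., Pozharska and Ullrich, 2022) would cost a power of $K$ here. We avoid this loss by tracking an iteration from irregular sampling (Feichtinger and Gröchenig, 1992) in two norms at once. In all of that work, the locations of the points are known.

Section 2 sets out the model. Section 3 states the identification results, and Section 4 allows for sampling error. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

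### 2.1 Observed and Potential Variables

We observe an instrument $Z\in\{1,\dots,K\}$, a treatment $D=D(Z)\in\{0,\dots,J\}$ and an outcome $Y=Y(D)$. Potential outcomes lie in $[0,1]$, and covariates are held fixed. Selection depends on an unobservable $U\in\mathcal U$, where $\mathcal U$ is $\mathbf R^J$ or $(0,1)^J$. We write $|\cdot|$ for the maximum norm.

**Assumption E (Exogeneity).** $(Y(0),\dots,Y(J),U)$ is independent of $Z$.

### 2.2 Selection Model

Let $A$ be an $M\times J$ integer matrix with nonzero rows $a_l'$, whose first $J$ rows form the identity.

**Assumption SM (Selection Model).** For a known rule $\varphi$ and unknown thresholds $g_z\in\mathcal U$, we have $D(z)=D(g_z,U)$, where
$$D(g,u)=\varphi\big(1\{a_1'u\le a_1'g\},\dots,1\{a_M'u\le a_M'g\}\big).$$

Fix envelopes $w_-$ and $w_+$ that are continuous and positive on the closure of $\mathcal U$, with $w_+(u)=O(|u|^{-J-2})$ at infinity. Let $\mathbf W_{\rm np}$ be the set of all probability densities on $\mathcal U$ between $w_-$ and $w_+$.

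**Assumption B (Bounded Density).** The density $w$ of $U$ belongs to a known set $\mathbf W\subseteq\mathbf W_{\rm np}$.

We maintain these three assumptions unless stated otherwise. We do not normalize the marginals to be uniform, so normal unobservables are covered.

The primitives are $\beta=(m,w)$, where the MTRs $m_d(u)=E[Y(d)\mid U=u]$ are arbitrary measurable functions into $[0,1]$. Define
$$\pi_{w,d}(g)=\int 1\{D(g,u)=d\}\,w(u)\,du,\qquad y_{\beta,d}(g)=\int 1\{D(g,u)=d\}\,m_d(u)w(u)\,du .$$
Let $\Delta$ be the set of strictly positive share vectors, viewed as an open subset of $\mathbf R^J$. As in KNP's Propositions 3–5, shares should determine thresholds once the density is given.

**Assumption I (Inversion).** Each $\pi_w:\mathcal U\to\Delta$, $w\in\mathbf W$, is a bijection. On each compact convex subset of $\Delta$, the inverses have a common Lipschitz constant and take values in a common compact subset of $\mathcal U$.

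**Example 1 (Multinomial Choice).** Let $\mathcal U=\mathbf R^J$ and $D(g,u)=\arg\max_d\,(g_d-u_d)$, with $g_0=u_0=0$. The rows of $A$ are the unit vectors $e_j$ and their differences.

**Example 2 (Sequential and Multi-stage Choice).** Take a binary tree with $J$ internal nodes, whose leaves are the treatments. At node $j$, the branch taken depends on whether $u_j\le g_j$. Here $A=I$. The model is *sequential* if some leaf has depth $J$.

**Proposition 1.** *Assumption I holds in Examples 1 and 2.*

Rules that violate Assumption I, such as the double hurdle, are treated in Section 3.4.

### 2.3 Parameters of Interest and Identified Set

Following Heckman and Vytlacil (2005), we describe a policy by the propensity scores it induces. The policy that moves the thresholds until the shares equal $p\in\Delta$ has mean outcome
$$\theta(p;\beta)=\sum_d\theta_d(p;\beta),\qquad \theta_d(p;\beta)=y_{\beta,d}\big(\pi_w^{-1}(p)\big).$$
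Policy relevant treatment effects are built from averages and differences of these numbers.

Let $\beta_0=(m_0,w_0)$ be the truth. The data give the share vectors $p_z$ and the moments $y_{d,z}=E[Y1\{D=d\}\mid Z=z]$. For $\delta\ge0$, let $\mathbf B^*(\delta)$ be the set of $\beta$ for which some $g_1,\dots,g_K\in\mathcal U$ satisfy
$$|\pi_w(g_z)-p_z|\le\delta,\qquad |y_{\beta,d}(g_z)-y_{d,z}|\le\delta\qquad\text{for all }d,z. \tag{1}$$
The identified set is $\Theta(p)=\{\theta(p;\beta):\beta\in\mathbf B^*(0)\}$. For parametric $\mathbf W$, it is the set computed by KNP's two-step program with bounded nonparametric MTRs.

## 3 Identification

### 3.1 Rate of Contraction

**Assumption R (Random Variation).** The vectors $p_1,\dots,p_K$ are independent draws from a distribution $\nu$ on $\Delta$. On an open set $\mathcal O\subseteq\Delta$, $\nu$ is at least a positive multiple of Lebesgue measure.

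**Assumption S (Smooth Truth).** Each $\theta_d(\cdot\,;\beta_0)$ is $M$ times continuously differentiable on $\mathcal O$.

Assumption S concerns the true regression of $Y1\{D=d\}$ on the shares. It holds in our examples when $w_0$ is normal and the true MTRs have bounded derivatives of all orders. It does not restrict $\mathbf B^*(\delta)$, so the bounds are valid without it.

The size of the selection model enters through one number $\alpha\in[0,1]$.

**Assumption C (Complexity).** On each compact subset of the closure of $\mathcal U$, for some $C$ and all small $\varepsilon$, the set $\{\pi_w:w\in\mathbf W\}$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-\alpha}\log^C(1/\varepsilon)$.

**Proposition 2.** *Assumption C always holds with $\alpha=1$. It holds with $\alpha=0$ if $\mathbf W$ is the image of a bounded Euclidean set under a map that is Lipschitz into $L^1$.*

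Below, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the model, $\beta_0$, $\nu$ and the set of policies, but not on $K$ or $\delta$. Put
$$s=\sqrt{\log K\,\log\log K},\qquad L_K=e^{Cs}=K^{o(1)}.$$

**Theorem 1.** *Let Assumptions I, R, S and C hold, and let $\mathcal P\subset\mathcal O$ be compact. For large $K$, with probability at least $1-1/K$,*
$$\sup_{\beta\in\mathbf B^*(\delta)}\ \sup_{p\in\mathcal P}\ \max_d|\theta_d(p;\beta)-\theta_d(p;\beta_0)|\le L_K\big(K^{-1/(1+\alpha)}+\delta\big)\quad\text{for all }\delta\ge0 .$$
*In particular, for every $J$, $\sup_{p\in\mathcal P}\operatorname{diam}\Theta(p)$ is at most $K^{-1+o(1)}$ for parametric $\mathbf W$, and at most $K^{-1/2+o(1)}$ for $\mathbf W=\mathbf W_{\rm np}$.*

The theorem does not require that the density or the thresholds be learned. With constant MTRs, for instance, every $w\in\mathbf W$ fits the data for every $K$.

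### 3.2 Sharpness

In this subsection the model is Example 1 or 2 with $J\ge2$. The true MTRs are constants $\mu_d\in(0,1)$, and $w_0$ is continuous with $w_-<w_0<w_+$. Assumption S then holds, because $\theta_d(p;\beta_0)=\mu_dp_d$.

**Theorem 2.** *Let the $p_z$ be independent draws from a bounded density on $\Delta$, and fix $p\in\Delta$. With probability tending to one:*

*(i) $\operatorname{diam}\Theta(p)\ge c/(K\log K)$, even if $\mathbf W=\{w_0\}$;*

*(ii) $\operatorname{diam}\Theta(p)\ge c/(\sqrt K\log^2K)$ if $\mathbf W=\mathbf W_{\rm np}$.*

Both exponents in Theorem 1 are therefore exact. In part (ii), a rival density bends the level sets of one threshold so that they pass between the instrument values. This opens an empty corridor of width about $K^{-1/2}$, inside which the MTRs can be altered without changing the data.

The curse of dimensionality returns if either the irregularity of the design or the envelopes are given up.

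**Proposition 3.** *Let $\mathcal P\subset\Delta$ have nonempty interior.*

*(i) If the true thresholds form a product grid with $K^{1/J}$ levels per coordinate, then $\sup_{\mathcal P}\operatorname{diam}\Theta(p)\ge cK^{-1/J}$, even if $w_0$ is known.*

*(ii) In the multinomial or sequential model, draw the $p_z$ as in Theorem 2, and let the envelopes vary freely across rival models. With probability tending to one, $\sup_{\mathcal P}\operatorname{diam}\Theta(p)\ge cK^{-1/J}/\log K$.*

### 3.3 Average Treatment Effects

The mean $E[Y(d)]$ corresponds to a vertex of the simplex, which Theorem 1 does not cover. In tree models the argument reaches the vertex.

**Proposition 4.** *Consider Example 2 with $\mathcal U=(0,1)^J$ under Assumption C. Suppose that $w_0$ and $m_0$ extend to smooth functions on $\mathbf R^J$, and that the true thresholds are independent draws from a density bounded away from zero on $\mathcal U$. For large $K$, with probability at least $1-1/K$, the identified set for each $E[Y(d)]$ has diameter at most $L_KK^{-1/(1+\alpha)}$.*

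For comparison, Manski's bounds on $E[Y(d)]$ are $\max_zy_{d,z}$ and $\min_z(y_{d,z}+1-p_{z,d})$. If the true MTR is bounded away from 0 and 1, each is at distance at least $c\min_z(1-p_{z,d})$ from the truth. For a leaf of depth $J$ and a bounded threshold density, this distance is of order $K^{-1/J}$.

### 3.4 Results without Smoothness or Inversion

**Proposition 5.** *For large $K$, each of the following holds with probability at least $1-1/K$.*

*(i) Impose Assumptions I and R, but not S. Let $\nu^*$ have a bounded density and compact support in $\mathcal O$. The identified set for $\int\theta(p;\beta)\,d\nu^*(p)$ has diameter at most $K^{-1/2}\log^CK$.*

*(ii) Drop Assumptions I, R and S, and allow any rule $\varphi$ and any finite set of treatments. Let $g_z=G(x_z)$, where the observed $x_z$ are independent draws from a density bounded away from zero on $[0,1]^J$. Suppose that $A=I$ and $G(x)=(G_1(x_1),\dots,G_J(x_J))$, where the $G_j$ are unknown with a known Lipschitz bound. Then the identified set for the mean outcome $\sum_dy_{\beta,d}(G(x))$ has diameter at most $L_K/K$, uniformly over $x\in[0,1]^J$. For general $A$, the same holds on any fixed compact subset of $(0,1)^J$ when $G$ is known to be the identity.*

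Part (ii) covers the double hurdle with one excluded instrument per hurdle. It also covers multinomial choice with observed prices and quasilinear utility.

## 4 Statistical Inference

Suppose we have $n/K$ independent observations at each instrument value. For $a\in(0,1)$, set
$$\delta_n=\sqrt{K\log\big(4K(J+1)/a\big)/(2n)}.$$
Retain every $\beta$ that satisfies (1) with $\delta=\delta_n$ and with sample moments in place of population moments. Report the range of $\theta(p;\beta)$ over the retained models.

By Hoeffding's inequality, all sample moments are within $\delta_n$ of their targets with probability at least $1-a$. On that event the band covers $\theta(p;\beta_0)$ for all $p$. This is true in finite samples and without Assumptions R and S.

On the same event, every retained model lies in $\mathbf B^*(2\delta_n)$, so Theorem 1 bounds the width of the band. With $K\asymp n^{(1+\alpha)/(3+\alpha)}$, its width on $\mathcal P$ is at most $n^{-1/(3+\alpha)+o(1)}$. In every dimension, this gives $n^{-1/3+o(1)}$ for parametric selection and $n^{-1/4+o(1)}$ for nonparametric selection. We do not claim that these statistical rates are optimal.

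## 5 Conclusion

In threshold crossing models with a bounded density, discrete variation approximates continuous variation at a rate whose exponent does not depend on the dimension of heterogeneity. The exponent is $1$ with a parametric selection model and $1/2$ without one.

The results are asymptotic. The constant in $L_K$ depends on $J$, and we have not tried to make it useful for small $K$. Two questions remain open: whether Assumption S can be removed from Theorem 1, and how best to compute the bounds when $\mathbf W=\mathbf W_{\rm np}$.

## Appendix: Proofs

### A.1 Regular Functions

Let $\mathcal F(B)$ be the set of continuous $F:\mathbf R^M\to\mathbf R$ whose weak derivatives $\partial^SF=(\prod_{l\in S}\partial_l)F$ are bounded by $B$ for all $S\subseteq\{1,\dots,M\}$, including $S=\emptyset$. Equivalently, by mollification, every mixed difference of $F$ with steps $h_l$ in distinct coordinates $l\in S$ is at most $B\prod_{l\in S}|h_l|$ in absolute value.

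Call $f:\mathbf R^J\to\mathbf R$ *regular with constant $B$* if $f(g)=F(Ag)$ for some $F\in\mathcal F(B)$. Such a function is $CB$-Lipschitz.

**Lemma 1.** *(a) The functions $\pi_{w,d}$ and $y_{\beta,d}$ are regular, with a constant independent of $\beta$.*

*(b) Let $f_1,\dots,f_k$ be regular with constant $B$, and let $H\in C^M(\mathbf R^k)$ have compact support. Then $H(f_1,\dots,f_k)$ is regular, with a constant depending only on $B$, $H$ and $M$.*

*Proof.* (a) The indicator $1\{D(g,u)=d\}$ is a multilinear polynomial in the variables $\sigma_l=1\{a_l'(u-g)\le0\}$. Suppose $\sum_{l\in S}c_la_l=0$ with all $c_l\ne0$. Then
$$\prod_{c_l>0}\sigma_l\prod_{c_l<0}(1-\sigma_l)=0$$
for almost every $u$. This expresses $\prod_{l\in S}\sigma_l$ through monomials of lower degree. By induction, we need only consider monomials whose rows $\{a_l:l\in S\}$ are linearly independent.

For such an $S$, and for $v=w$ or $v=m_dw$, put
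$$F(t)=\int\prod_{l\in S}1\{a_l'u\le t_l\}\,v(u)\,du.$$
Then $|F|\le1$, and $\partial^{S'}F=0$ unless $S'\subseteq S$. For nonempty $S'\subseteq S$, $|\partial^{S'}F|$ is at most the density of the image of $w_+du$ under $u\mapsto(a_l'u)_{l\in S'}$. That density is bounded, because $w_+$ has uniformly bounded integrals over affine subspaces.

(b) Write $f_i=F_i\circ A$ and mollify the $F_i$, which preserves $\mathcal F(B)$. By the chain rule, $\partial^SH(F_1,\dots,F_k)$ is a finite sum of derivatives of $H$ times products of terms $\partial^{S'}F_i$, where the sets $S'$ partition $S$. Each term is bounded. The bounds pass to the uniform limit. ∎

### A.2 A Uniform Sampling Inequality

For a closed cube $Q$, let $\tfrac12Q$ be the concentric cube with half the side.

**Lemma 2.** *Let $x_1,\dots,x_K$ be independent draws from a law that is at least $\rho$ times Lebesgue measure on $Q$. There are constants $C$ and $K_0$, depending only on $A$, $\rho$ and the side of $Q$, with the following property. For $K\ge K_0$ and $\varepsilon\in[1/K,1/2]$, with probability at least $1-K^C\exp(-K\varepsilon e^{-s})$, every regular $f$ with constant $B$ satisfies*
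$$\sup_{\frac12Q}|f|\le e^{Cs}\Big(B\varepsilon+\max_{z:\,x_z\in Q}|f(x_z)|\Big).$$
*If $A=I$, the supremum may be taken over $Q$.*

*Proof.* Write $\tau$ for the maximum on the right, and set $\tau=0$ if no point falls in $Q$.

*Step 1: passing to the torus.* Translate and rescale so that $Q$ is centered at zero and $AQ\subset(-\frac14,\frac14)^M$. Write $f=F\circ A$. Choose a smooth cutoff $\chi:\mathbf R^M\to[0,1]$ that equals one on $A(\frac12Q)$, is supported in $(-\frac12,\frac12)^M$, and vanishes unless its first $J$ coordinates lie in $Q$.

Let $\tilde F\in\mathcal F(CB)$ be the periodic extension of $\chi F$. Since $A$ is an integer matrix, $\tilde f=\tilde F\circ A$ is a function on $\mathbf T^J=\mathbf R^J/\mathbf Z^J$. It equals $f$ on $\frac12Q$, satisfies $|\tilde f|\le|f|$ on $Q$, and vanishes elsewhere.

We realize the sample as follows. Take independent $X_z$ uniform on $\mathbf T^J$, and independent Bernoulli variables $b_z$ with a small constant mean $\rho'$. Set $x_z=X_z$ if $b_z=1$ and $X_z\in Q$. Otherwise draw $x_z$ from the normalized remainder of its law. Then
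$$|\tilde f(X_z)|\le\tau\quad\text{whenever }b_z=1. \tag{2}$$

If $A=I$, instead rescale $Q$ to $[0,\frac12]^J$ and extend $f$ evenly and periodically in each coordinate. This preserves the bounds on mixed differences. When $b_z=1$, let $x_z$ be the reflection of $X_z$ into $Q$. Then (2) holds again, and $\tilde f=f$ on all of $Q$.

*Step 2: approximation by a polynomial.* Fix a smooth even $\psi:\mathbf R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Put $\psi_0=\psi$, and $\psi_i(t)=\psi(2^{-i}t)-\psi(2^{1-i}t)$ for $i\ge1$. These functions form a nonnegative partition of unity. Each $\psi_i$ is the Fourier transform of a kernel with $L^1$ norm at most $C$ and first absolute moment at most $C2^{-i}$. For $i\ge1$ the kernel has integral zero.

For $r\in\{0,1,\dots\}^M$, let $F_r$ be obtained from $\tilde F$ by the Fourier multiplier $\prod_l\psi_{r_l}$. In the convolution defining $F_r$, we may replace $\tilde F$ by its mixed difference in the coordinates with $r_l\ge1$. Hence $\|F_r\|_\infty\le CB2^{-\|r\|_1}$, and $\tilde F=\sum_rF_r$.

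Let $n=\lceil\log_2(1/\varepsilon)\rceil$ and $f_n=\sum_{\|r\|_1\le n}F_r\circ A$. Then
$$\|\tilde f-f_n\|_\infty\le CB\varepsilon n^M. \tag{3}$$
The frequencies of $f_n$ lie in the union of the zonotopes
$$Z_r=\sum_l2^{r_l+1}[-a_l,a_l],\qquad\|r\|_1\le n .$$

*Step 3: a reproducing kernel.* The volume formula for zonotopes gives
$$\operatorname{vol}Z_r=\sum_{\#S=J}|\det(a_l)_{l\in S}|\prod_{l\in S}2^{r_l+2}\le C2^n.$$
Since $Z_r\supseteq[-2,2]^J$, the set $4Z_r$ contains at most $\operatorname{vol}(5Z_r)\le C2^n$ lattice points.

Each facet of $Z_r$ is parallel to $J-1$ independent rows of $A$. So there is a finite set $\mathcal V$ of nonzero integer vectors, independent of $r$, such that
$$Z_r=\{\xi:|v'\xi|\le h_r(v)\text{ for all }v\in\mathcal V\}.$$
Here $h_r$ is the support function of $Z_r$, and $2\le h_r(v)\le C2^n$.

For $i=(i_v)_{v\in\mathcal V}$, let $\Psi_i(\xi)=\prod_v\psi_{i_v}(v'\xi)$. These functions also form a nonnegative partition of unity. Each gives the Fourier coefficients of a convolution of $\#\mathcal V$ measures carried by lines, with total variation at most $C$.

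Suppose $\Psi_i$ is nonzero somewhere on $Z_r$. Then $2^{i_v+1}\le4h_r(v)$ for every $v$. Consequently $\Psi_i$ is supported in $4Z_r$, and $i_v\le n+C$.

Let $\hat k$ be the sum of all $\Psi_i$ that are nonzero somewhere on $\bigcup_rZ_r$, and let $k$ be the trigonometric polynomial with these coefficients. Then $0\le\hat k\le1$ and $k*f_n=f_n$. Writing $\Gamma$ for the set of frequencies of $k$, we have
$$1\le\|k\|_1\le Cn^C,\qquad N:=\#\Gamma\le Cn^M/\varepsilon. \tag{4}$$
Moreover $\|k\|_\infty\le N$, and $k$ is $K^C$-Lipschitz.

*Step 4: concentration.* Let $V$ be the space of trigonometric polynomials with frequencies in $\Gamma$. Define operators on $V$ by
$$T\phi=k*\phi,\qquad \hat T\phi=\frac1{\rho'K}\sum_zb_z\,k(\cdot-X_z)\,\phi(X_z),\qquad \mathcal E=T-\hat T.$$
In Fourier coordinates $\mathcal E=\operatorname{diag}(\hat k)(I-\hat G)$, where
$$\hat G_{\xi\xi'}=\frac1{\rho'K}\sum_zb_z\,e^{-2\pi \mathrm i(\xi-\xi')'X_z}.$$

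We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$, whose mean is $I$. For $\eta\in(0,1)$, the sum is within $\eta$ of $I$ except with probability $2Ne^{-\eta^2/(3b)}$.

Apply this to $\hat G$ with $b=N/(\rho'K)$ and $\eta=e^{-s/4}$. Outside the exceptional event,
$$\|\mathcal E\phi\|_2\le\eta\|\phi\|_2\qquad(\phi\in V). \tag{5}$$

For fixed $x$, the scalar Chernoff bound shows that $(\rho'K)^{-1}\sum_zb_z|k(x-X_z)|\le2\|k\|_1$, except with probability $e^{-\rho'K/(3N)}$. Apply this on a grid of $K^C$ points and use the Lipschitz bound on $k$. The sum is then at most $3\|k\|_1$ for all $x$. With $\Lambda=4\|k\|_1$, this gives
$$\|\mathcal E\phi\|_\infty\le\Lambda\|\phi\|_\infty,\qquad\|\hat T\phi\|_\infty\le\Lambda\max_{b_z=1}|\phi(X_z)|. \tag{6}$$
By (4), and because $e^{s/2}$ exceeds every power of $\log K$ for large $K$, the total failure probability is at most $K^C\exp(-K\varepsilon e^{-s})$.

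*Step 5: iteration.* We have $f_n=Tf_n=\mathcal Ef_n+\hat Tf_n$. Hence, for every integer $t\ge1$,
$$f_n=\mathcal E^tf_n+\sum_{j<t}\mathcal E^j\hat Tf_n .$$
On $V$ we have $\|\phi\|_\infty\le\sqrt N\|\phi\|_2$. So (5) bounds the first term by $\sqrt N\eta^t\|f_n\|_\infty$. Choose $t\le C(\log K)/s$ with $\sqrt N\eta^t\le\frac12$. Then (6) gives
$$\|f_n\|_\infty\le2t\Lambda^t\max_{b_z=1}|f_n(X_z)|.$$
Since $\log\Lambda\le C\log\log K$, we have $2t\Lambda^t\le e^{Cs}$. Combining this with (2) and (3) proves the lemma. ∎

### A.3 Proof of Proposition 1

*Example 1.* Invertibility is classical (Hotz and Miller, 1993), and we check that it is uniform. The convex function $V_w(g)=E\max_d(g_d-U_d)$ has gradient $\pi_w$. It satisfies $V_w(0)\le E|U|$ and
$$V_w(g)-p'g\ge|g|\min_{0\le d\le J}p_d-E|U|.$$
The envelope bounds $E|U|$. So minimizers of $V_w(g)-p'g$ exist, and they lie in a common ball when $p$ ranges over a compact set.

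Given a ball, every $w$ dominates a fixed smooth, compactly supported function $v\ge0$ that is positive near the ball. The contribution of $v$ to $V_w$ has Hessian
$$\sum_{0\le i<j\le J}s_{ij}(g)(e_i-e_j)(e_i-e_j)',\qquad e_0=0. \tag{7}$$
Here $s_{ij}(g)$ is a positive multiple of the integral of $v$ over the face on which $i$ and $j$ tie for first place. That face contains $g$, so $s_{ij}$ is continuous and positive on the ball. The contribution of $w-v$ is convex. Thus $V_w$ is strongly convex on the ball, uniformly in $w$. This gives injectivity and the Lipschitz bound.

*Example 2.* Let $R_j(g)$ be the probability of reaching node $j$ and having $U_j\le g_j$. It is a sum of shares, and it depends only on $g_j$ and the thresholds of the ancestors of $j$. In $g_j$, it increases continuously and strictly from zero to the probability of reaching $j$. Solving from the root gives bijectivity.

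Both $P(U_j\le g_j)$ and $P(U_j>g_j)$ are at least $\min_dp_d$. So for $p$ in a compact set, the upper envelope confines $g$ to a compact box in $\mathcal U$. On that box, the lower envelope bounds the slope of $R_j$ in $g_j$ away from zero. By Lemma 1, $R_j$ is Lipschitz in the other thresholds. Induction from the root gives the Lipschitz bound. ∎

### A.4 Proof of Proposition 2

The parametric case follows by taking a net of the parameter set.

For the general case, cover the compact set by finitely many cubes $\frac12Q$. By (3) and (4), a regular function with constant $B$ is within $CB\varepsilon n^M$ on $\frac12Q$ of a polynomial with at most $Cn^M/\varepsilon$ prescribed frequencies. Its coefficients are bounded by $CB$. Round them to precision $\varepsilon/N$ and rescale $\varepsilon$. This shows that the regular functions with a given constant have an $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1}\log^C(1/\varepsilon)$. Now apply Lemma 1(a). ∎

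### A.5 Proof of Theorem 1

By compactness, it suffices to treat a neighborhood of one point $p^\circ\in\mathcal P$, with failure probability at most $K^{-2}$.

*Localization.* Let $\mathcal K\subset\mathcal O$ be a closed ball of radius $2R$ around $p^\circ$. Let $\mathcal G\subset\mathcal U$ be a compact set containing every $\pi_w^{-1}(\mathcal K)$. Let $\Lambda\ge1$ be a Lipschitz constant for every $\pi_w$, and for every $\pi_w^{-1}$ on $\mathcal K$.

Choose $r\le R/\Lambda$ smaller than the distance from $\mathcal G$ to the complement of $\mathcal U$. Let $Q_w$ be the cube of half-side $r$ centered at $\pi_w^{-1}(p^\circ)$. Then $\pi_w(Q_w)$ lies within $R$ of $p^\circ$, and so $Q_w\subseteq\mathcal G$.

We prove the bound for $|p-p^\circ|\le r/(4\Lambda)$. We may assume $\delta\le R$, since otherwise the bound is trivial for large $K$.

*One event for all rivals.* Put $\varepsilon=e^{2s}K^{-1/(1+\alpha)}$. By Assumption C, choose densities $w_k\in\mathbf W$ whose share maps form an $\varepsilon$-net on $\mathcal G$. Write $Q_k=Q_{w_k}$.

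For each $k$, the points $x_z^k=\pi_{w_k}^{-1}(p_z)$ are independent and identically distributed. For Borel $S\subseteq Q_k$,
$$P(x_z^k\in S)=\nu\big(\pi_{w_k}(S)\big)\ge c\Lambda^{-J}\operatorname{vol}(S).$$
So Lemma 2 applies, with constants independent of $k$. Since $K\varepsilon e^{-s}\ge\varepsilon^{-\alpha}e^s$, its conclusion holds for all $k$ at once, except with probability
$$\exp\big(C\varepsilon^{-\alpha}\log^CK-\varepsilon^{-\alpha}e^s\big)\le K^{-2}.$$
We work on this event.

*The disagreement in the rival's thresholds.* By Assumption S, there is a compactly supported $H\in C^M(\mathbf R^J)$ equal to $\theta_d(\cdot\,;\beta_0)$ on $\mathcal K$. Take $\beta=(m,w)\in\mathbf B^*(\delta)$, with thresholds $g_z$ as in (1), and define
$$f(g)=y_{\beta,d}(g)-H\big(\pi_w(g)\big).$$
By Lemma 1, $f$ is regular, with a constant independent of $\beta$.

Choose $k$ with $|\pi_w-\pi_{w_k}|\le\varepsilon$ on $\mathcal G$, and suppose $x_z^k\in Q_k$. Then $|p_z-p^\circ|\le R$, so $y_{d,z}=H(p_z)$, and (1) gives $|f(g_z)|\le C\delta$. The points $\pi_w(x_z^k)$ and $\pi_w(g_z)$ lie in $\mathcal K$ and differ by at most $\varepsilon+\delta$. Hence $|x_z^k-g_z|\le\Lambda(\varepsilon+\delta)$, and so $|f(x_z^k)|\le C(\varepsilon+\delta)$. Lemma 2 now yields
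$$\sup_{\frac12Q_k}|f|\le e^{Cs}(\varepsilon+\delta).$$

Finally, $\pi_w$ sends the center of $Q_k$ to within $\varepsilon$ of $p^\circ$. If $|p-p^\circ|\le r/(4\Lambda)$, then $\pi_w^{-1}(p)$ is within $r/4+\Lambda\varepsilon\le r/2$ of that center. At this point $f$ equals $\theta_d(p;\beta)-\theta_d(p;\beta_0)$. ∎

### A.6 Proof of Theorem 2

In Example 1, put $q=J$ and call each treatment a group. In Example 2, put $q=2$, label the root 1 and one of its internal children 2, and merge the leaves into three groups: the two sides of node 2, and the rest.

A bar denotes the first $q$ coordinates of $g$ or $u$, or the vector of group shares. In both examples, $\bar\pi_w$ is a bijection from the vectors $\bar g$ to the strictly positive group shares.

**Lemma 3.** *Let $w\in\mathbf W$ and $\bar g^*=\bar\pi_w^{-1}(\bar p)$. Let $\mathcal R$ be the open box centered at $\bar g^*$, with half-side $\varepsilon$ in coordinate 2 and half-side $r$ in the others. Suppose that $\mathcal R$ lies in a fixed compact subset of the threshold space and contains none of the points $\bar\pi_w^{-1}(\bar p_z)$. Then $\operatorname{diam}\Theta(p)\ge c\varepsilon r^{q-1}$.*

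*Proof.* Let
$$b(\bar g)=(\varepsilon-|g_2-g_2^*|)_+\prod_{j\le q,\ j\ne2}(r-|g_j-g_j^*|)_+ .$$
Let $\chi_0$ be a fixed bounded probability density in the last $J-q$ coordinates, with compact support inside their domain. Take $\chi_0=1$ if $q=J$. Put $v=(\partial_1\cdots\partial_qb)\chi_0$, which is bounded.

Set $m_d=\mu_d+cv/w$ for $d=0$ in Example 1, and for every leaf on one side of node 2 in Example 2. Set $m_d=\mu_d$ for the other treatments. For small $c$, these MTRs lie in $[0,1]$.

The integral of $\partial_1\cdots\partial_qb$ over an orthant with vertex $\bar g$ is $\pm b(\bar g)$. So each $y_{\beta,d}(g)-\mu_d\pi_{w,d}(g)$ is a multiple of $b(\bar g)$, and these terms sum to $\pm cb(\bar g)$. The thresholds $\pi_w^{-1}(p_z)$ therefore reproduce the data, while $\theta(p)$ changes by $\pm c\varepsilon r^{q-1}$. ∎

Let $\bar g_z$ denote the true thresholds, and let $\bar g^*=\bar\pi_{w_0}^{-1}(\bar p)$. The $\bar g_z$ have a bounded density, because the $\bar p_z$ do and $\bar\pi_{w_0}$ is Lipschitz.

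*Part (i).* Take $w=w_0$, a small fixed $r$, and $\varepsilon=1/(K\log K)$. The expected number of points in $\mathcal R$ tends to zero, and Lemma 3 applies.

*Part (ii), the perturbation.* Fix a small $r_1>0$. Let $\chi_1$ be the uniform density on $\prod_{j=2}^q[g_j^*+4r_1,\,g_j^*+5r_1]$. Let $\omega$ be a Lipschitz function supported within $r_1$ of $g_1^*$, with $\omega(g_1^*)=0$ and $|\omega'|\le\kappa$. For small fixed $\kappa$, the function
$$w(u)=w_0(u)+\omega'(u_1)\,\chi_1(u_2,\dots,u_q)\,\chi_0(u_{q+1},\dots,u_J)$$
belongs to $\mathbf W_{\rm np}$.

Suppose $|\bar g-\bar g^*|\le r_1$. On the support of the perturbation, $u_j-g_j>\max(0,u_1-g_1)$ for $2\le j\le q$. The group chosen there depends only on whether $u_1\le g_1$. Hence
$$\bar\pi_w(\bar g)=\bar\pi_{w_0}(\bar g)+\omega(g_1)\zeta, \tag{8}$$
where the fixed vector $\zeta$ transfers one unit of share between two groups. In particular, $\bar\pi_w(\bar g^*)=\bar p$.

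Let $h_z(t)$ be the second coordinate of $\bar\pi_{w_0}^{-1}(\bar p_z-t\zeta)$. We claim that $|h_z'(t)|\ge c$ when $|\bar g_z-\bar g^*|\le r_1$ and $t$ is small. The map $\bar\pi_{w_0}$ is continuously differentiable with nonsingular Jacobian, so it suffices to show that the derivative does not vanish.

In Example 1, $\zeta=e_1$ and the Jacobian has the form (7). It is positive definite with negative off-diagonal entries, so its inverse has strictly positive entries. In Example 2, a zero derivative would make $\zeta$ a multiple of $\partial\bar\pi_{w_0}/\partial g_1$. That vector changes all three group shares, whereas $\zeta$ changes two. This proves the claim.

*Choice of $\omega$.* Put $\lambda=K^{-1/2}$, $\ell=\lceil\log K\rceil$ and $t_0=c_1\lambda/\ell$, where $c_1$ is a small constant. Call $z$ *near* if $|\bar g_z-\bar g^*|\le r_1$ and $|g_{z,2}-g_2^*|\le\lambda$.

Divide the $g_1$-axis into intervals of length $\lambda$, one of them centered at $g_1^*$. The number of near points over each interval is binomial with bounded mean. It is at least $\ell$ with probability at most $C^\ell/\ell!=o(1/K)$. The expected number of near points with $|g_{z,1}-g_1^*|\le\lambda/\ell$ is $O(1/\ell)$.

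So, with probability tending to one, every interval has fewer than $\ell$ near points. Each interval then contains an open *gap* of length $\lambda/\ell$ with no near points. We may also take the central gap to be centered at $g_1^*$. Keep the gaps that lie within $r_1$ of $g_1^*$.

Between two consecutive gaps there are fewer than $2\ell$ near points. Each of them rules out the levels $t\in[-t_0,t_0]$ with $|h_z(t)-g_2^*|<\varepsilon$, a set of length at most $C\varepsilon$. Take $\varepsilon=c_2t_0/\ell$ with $c_2$ small. Then some level remains.

Let $\omega$ equal that level between the two gaps and on the adjacent quarter of each. Let it vanish at the midpoints of the gaps and beyond the two outermost midpoints. Interpolate linearly elsewhere. Then $|\omega|\le t_0$ and $|\omega'|\le4c_1\le\kappa$.

*The box is empty.* Take $r=r_1/2$, and suppose that $\bar g'=\bar\pi_w^{-1}(\bar p_z)$ lies in $\mathcal R$. By (8),
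$$\bar\pi_{w_0}(\bar g')=\bar p_z-\omega(g_1')\zeta .$$
Thus $|\bar g'-\bar g_z|\le Ct_0\le\lambda/(4\ell)$ when $c_1$ is small. For large $K$, it follows that $z$ is near and lies between two retained gaps, and that $\omega(g_1')$ is the level $t$ chosen there. Then $g_2'=h_z(t)$ is at distance at least $\varepsilon$ from $g_2^*$, a contradiction.

Lemma 3 therefore applies with $\varepsilon\asymp K^{-1/2}/\log^2K$. ∎

### A.7 Proof of Proposition 3

(i) The set $\pi_{w_0}^{-1}(\mathcal P)$ contains a fixed cube. Its middle half contains a point whose second coordinate is at distance at least $cK^{-1/J}$ from every grid level. Apply Lemma 3 with $w=w_0$.

(ii) Fix $g^*$ with $\pi_{w_0}(g^*)$ interior to $\mathcal P$. Let $Q$ be the cube of half-side $r=K^{-1/J}/\log K$ centered at $g^*$, and set
$$w=(1-r)w_0+r(2r)^{-J}1_Q .$$
Proposition 1, applied with different envelopes, shows that $\pi_w$ is a bijection. Each $a_l'U$ has a density bounded uniformly in $r$, so $\pi_w$ is Lipschitz uniformly in $r$. Hence $\pi_w(Q)$ has volume $O(r^J)$. With probability tending to one, it contains no $p_z$.

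Some treatment $d$ has an orthant in all $J$ coordinates as its selection region. Set
$$m_dw=\mu_dw+cr(2r)^{-J}1_Q\prod_j\operatorname{sign}(g_j^*-u_j),$$
so that $|m_d-\mu_d|\le c$, and leave the other MTRs constant. This changes $y_{\beta,d}(g)$ only for $g\in Q$, so the data are reproduced. At the policy $\pi_w(g^*)$, which lies in $\mathcal P$ for large $K$, it changes $\theta$ by $\pm c2^{-J}r$. ∎

### A.8 Proof of Proposition 4

Fix a leaf $d$ of depth $q$. Relabel and reflect coordinates so that $D=d$ exactly when $U_j\le g_j$ for all $j\le q$. Then $y_{\beta,d}$ depends only on $\bar g=(g_1,\dots,g_q)$. Define
$$R_w(\bar g)=\big(P(U_1\le g_1,\dots,U_j\le g_j)\big)_{j\le q},\qquad\mathcal K_t=\{1\ge R_1\ge\dots\ge R_q\ge t\}.$$
The coordinates of $R_w$ are sums of shares. They are therefore observed at each $z$, regular, and subject to Assumption C.

Here $w_-$ is bounded away from zero on the closed cube. So the argument of Section A.3 shows that, for each $t>0$, $R_w^{-1}$ is defined and uniformly Lipschitz on $\mathcal K_t$, including its boundary. Put $Q=[\frac12,1]^q$, and choose $t$ so that $R_w(Q)\subseteq\mathcal K_{2t}$ for all $w$.

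Since $R_{w_0}$ is Lipschitz, the law of the observed vectors $R_z$ is at least a multiple of Lebesgue measure on $\mathcal K_t$. The map $R_{w_0}$ is smooth, with a nonsingular triangular Jacobian on $R_{w_0}^{-1}(\mathcal K_t)$. By the inverse function theorem and a partition of unity, $y_{\beta_0,d}\circ R_{w_0}^{-1}$ agrees on $\mathcal K_t$ with a smooth, compactly supported function $H$.

Now take the net $\{w_k\}$ and the value of $\varepsilon$ from Section A.5. Apply the last statement of Lemma 2 on $Q$ to each sample $x_z^k=R_{w_k}^{-1}(R_z)$, with the same union bound.

For $\beta\in\mathbf B^*(0)$, the regular function $f=y_{\beta,d}-H\circ R_w$ vanishes at $R_w^{-1}(R_z)$ whenever $R_z\in\mathcal K_t$. Let $w_k$ be the nearest element of the net. If $x_z^k\in Q$, then $x_z^k$ is within $C\varepsilon$ of $R_w^{-1}(R_z)$, because $R_w(x_z^k)$ and $R_z$ lie in $\mathcal K_t$ and differ by at most $C\varepsilon$. Hence $\sup_Q|f|\le e^{Cs}\varepsilon$.

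At $\bar g=(1,\dots,1)$, we have $R_w=(1,\dots,1)$ for every $w$. There $f$ is the difference between the rival's value of $E[Y(d)]$ and the true value. ∎

### A.9 Proof of Proposition 5

(i) Cover the support of $\nu^*$ by finitely many closed balls in $\mathcal O$, and consider one such ball $\mathcal K$ and one $d$. If two pairs $(y_{\beta,d},\pi_w)$ are uniformly $\varepsilon$-close on a large enough compact set, Assumption I makes the corresponding functions $\theta_d$ uniformly $C\varepsilon$-close on $\mathcal K$. By Section A.4, the functions $\theta_d(\cdot\,;\beta)$ thus have an $\varepsilon$-net $\{\theta^k\}$ on $\mathcal K$ of log-cardinality at most $C\varepsilon^{-1}\log^C(1/\varepsilon)$.

Let $S_k=\{p\in\mathcal K:|\theta^k(p)-\theta_d(p;\beta_0)|>\varepsilon\}$. If $\nu(S_k)>\varepsilon$, the sample misses $S_k$ with probability at most $e^{-K\varepsilon}$. Take $\varepsilon=K^{-1/2}\log^{C'}K$ with $C'$ large. Except with probability $K^{-2}$, the sample meets every such set.

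Let $\beta\in\mathbf B^*(0)$, and let $\theta^k$ be within $\varepsilon$ of $\theta_d(\cdot\,;\beta)$. The sample misses $S_k$, so $\nu(S_k)\le\varepsilon$ and $\nu^*(S_k)\le C\varepsilon$. On $\mathcal K\setminus S_k$, the rival and the truth differ by at most $2\varepsilon$. Integrating proves the claim.

(ii) Take two models that reproduce the data, and let $f$ be the difference of their functions $x\mapsto y_{\beta,d}(G(x))$. Extend each $G_j$ to a Lipschitz function on $\mathbf R$. Coordinatewise Lipschitz maps preserve the bounds on mixed differences up to a constant. So Lemma 1(a) shows that $f$ is regular in both cases.

The function $f$ vanishes at every $x_z$. Apply Lemma 2 with $\varepsilon=e^{2s}/K$. If $A=I$, take $Q=[0,1]^J$. Otherwise, cover the compact set by finitely many cubes $\frac12Q$ with $Q\subset(0,1)^J$. ∎
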